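\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title[Splitting of the population in mean field games]{Splitting of the population in mean field games with a sign-changing kinetic Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a mean field game with non-degenerate noise on a connected domain can break up into games on disjoint subdomains, each keeping its own mass. We consider the Hamiltonian $\frac12\kappa(x)|p|^2$, with $\kappa$ smooth and real-valued, and running costs given by smooth kernels. If $\kappa$ does not change sign, the population always mixes. If $\kappa$ changes sign across a regular zero set that avoids the boundary, it can split. First, one time unit before the horizon and earlier, the value function is close to a constant on each nodal domain, with an explicit arctangent layer across the zero set. The estimate is independent of the horizon and of the terminal cost. Second, a jump of height $J$ is reached by the agents at a rate $O(J^{-3})$. Third, for a fixed running cost the long-run average cost exists on each nodal domain, and we characterise it. Fourth, under an inequality between state-constraint ergodic constants, all equilibria converge along subsequences, as the horizon grows, to games on the separate nodal domains which interact only through the kernel. For a connected zero set and a cost independent of the population, this inequality is sharp up to the case of equality.
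\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Mathematical setup}

Let $\Omega\subset\mathbb{R}^n$, $n\ge1$, be a bounded connected domain with smooth boundary and exterior unit normal $\nu$. We study the mean field game (MFG) system
\begin{equation}\label{main}
\begin{cases}
-\p_tu-\Delta u+\frac12\kappa(x)|\nabla u|^2=F(x,m(\cdot,t)) &\text{in }\Omega\times(0,T),\\
\p_tm-\Delta m-\operatorname{div}(m\,\kappa(x)\nabla u)=0 &\text{in }\Omega\times(0,T),\\
\p_\nu u=\p_\nu m=0 &\text{on }\p\Omega\times(0,T),\\
u(\cdot,T)=\psi,\quad m(\cdot,0)=m_0 &\text{in }\Omega,
\end{cases}
\end{equation}
where $\kappa\in C^\infty(\Ob)$ is real-valued and
\begin{equation}\label{kernel}
F(x,m)=\int_\Omega K(x,y)m(y)\,dy,\qquad K\in C^\infty(\Ob\times\Ob).
\end{equation}
Any positive constant volatility reduces to this case by scaling. The inputs $\psi$ and $m_0$ are smooth with zero normal derivative, and $m_0$ is a probability density. An \emph{equilibrium} is a classical solution of \eqref{main}, and $u(\cdot,0)$ is its \emph{total cost}. The density $m(\cdot,t)$ is the law of a typical agent,
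\begin{equation}\label{sde}
dX_t=-\kappa(X_t)\nabla u(X_t,t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim m_0,
\end{equation}
who is reflected at $\p\Omega$.

The noise in \eqref{sde} is non-degenerate and all coefficients are smooth. One therefore expects the agents to forget their starting points in a long game. Our question is whether they must.

\begin{quote}
\emph{Can \eqref{main} break up, as $T\to\infty$, into games on disjoint subdomains $D_i\subset\Ob$, each with a conserved mass $a_i\le1$, which interact only through $K$?}
\end{quote}

We show that this cannot happen if $\kappa$ has one sign. If $\kappa$ changes sign across a regular zero set inside $\Omega$, it does happen for suitable kernels, and the $D_i$ are the nodal domains of $\kappa$.

\subsection{Background and motivation}

MFG theory originates in the work of Lasry and Lions \cite{LL07} and of Huang, Malham\'e and Caines \cite{HMC}. For its inverse problems we refer to \cite{LMZ,LLZ}. Our question comes from two remarks in the paper of Liu and Zhang \cite{LZ} on recovering $\kappa$ and $F$ in \eqref{main}. They allow the mass in $\Omega$ to be less than one, and justify this by a population spread over disjoint subdomains that communicate remotely. They also point out that their argument needs no sign condition on $\kappa$. For their problem, with small inputs and fixed $T$, the two remarks are unrelated. We find that over long horizons a change of sign produces exactly the situation described in the first remark.

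A real-valued $\kappa$ has a natural meaning. Where $\kappa>0$, the agent chooses the drift $\alpha$ at the price $|\alpha|^2/(2\kappa)$. Where $\kappa<0$, an opponent chooses it at the price $|\alpha|^2/(2|\kappa|)$. This is an MFG of pairs playing zero-sum games, as introduced by Tran \cite{Tran}. He proved existence, and uniqueness under a smallness condition, for non-convex $H(p)$ with bounded first and second derivatives.

The usual long-time theory leads to a single ergodic constant. See Barles and Souganidis \cite{BS} for viscous Hamilton--Jacobi equations, and \cite{CLLP,CP} for MFGs with convex Hamiltonians. Confinement of a non-degenerate diffusion by a singular optimal drift goes back to Lasry and Lions \cite{LL89}, and was developed for MFGs by Porretta and Ricciardi \cite{PR}. In those works the constraint is part of the model. The closest mechanism to ours that we know is in Tabet Tchamba \cite{TT} and Barles, Porretta and Tabet Tchamba \cite{BPT}. There the solution of a Dirichlet problem moves away from its boundary values at a linear rate, if a state-constraint ergodic constant has the appropriate sign. In our problem no interface condition is prescribed, the values on both sides are unknown, and we must also estimate the flow of agents across the interface. We know of no earlier description of this regime. Table~\ref{tab} summarises the comparison.

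\begin{table}[htp]
\caption{Long-time behaviour and confinement in related studies}\label{tab}
\centering\small
\begin{tabular}{|p{2cm}|p{3.4cm}|p{3.5cm}|p{4.4cm}|}
\hline
Literature & Hamiltonian & Confinement & Long-time behaviour\\ \hline
\cite{CLLP,CP} & Convex & None & One ergodic constant\\ \hline
\cite{LL89,PR} & Convex & Imposed at $\p\Omega$ & Ergodic problem with a state constraint\\ \hline
\cite{TT,BPT} & Convex, no population & Arises at a Dirichlet boundary & Decided by one state-constraint ergodic constant\\ \hline
\cite{Tran} & Non-convex, Lipschitz & None & Not studied\\ \hline
\cite{LZ} & Kinetic, any real $\kappa$ & Disjoint subdomains as a modelling rationale & Not studied\\ \hline
This article & Kinetic, regular interior change of sign & Arises on $\{\kappa=0\}$ & Several ergodic constants and conserved masses\\ \hline
\end{tabular}
\end{table}

\subsection{Discussion on technical developments}

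When $\kappa$ changes sign, the Hamiltonian is neither convex nor coercive, and the Lasry--Lions identity has no sign. A gradient bound uniform in $T$ is false. We replace it with a description of the only way in which the gradient can be large. The model is
\begin{equation}\label{profile}
\Phi_\delta(s)=\int_s^\infty\frac{4\,d\sigma}{\sigma^2+\delta^2},\qquad -\Phi_\delta''+\tfrac12s(\Phi_\delta')^2=0,
\end{equation}
which decreases from $4\pi/\delta$ to $0$. We prove that near $\{\kappa=0\}$ every solution with a bounded source looks like a constant plus $\Phi_\delta(\kappa)$, except during the last unit of time.

The proof uses two barriers. The first lives in a cusp that opens from the zero set, and it carries a one-sided Harnack inequality across that set. The second is a translate of \eqref{profile} which slides into position. Neither uses time regularity of the source, so the estimates apply to every equilibrium, unique or not. The remaining tools are classical: exponential changes of variable, Moser's inequalities, Lyapunov functions and the vanishing discount method.

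Section~\ref{s2} states the results. Section~\ref{s3} contains the a priori estimates. In Section~\ref{s4} we analyse the value function and the agents near the zero set. Section~\ref{s5} proves the long-time results and gives an example with an explicit threshold.

\section{Preliminaries and statement of main results}\label{s2}

\subsection{Admissible class}

\begin{defi}
We call $\kappa\in C^\infty(\Ob)$ \emph{admissible} if the set $Z=\{\kappa=0\}$ is non-empty, $Z\cap\p\Omega=\emptyset$, and $\nabla\kappa\ne0$ on $Z$.
\end{defi}

Let $\kappa$ be admissible. The components $Z_e$ of $Z$ are called \emph{walls}, and the components $D_i$ of $\Ob\setminus Z$ are the \emph{nodal domains}. Both families are finite. A wall $Z_e$ lies between a positive domain $D_{e^+}$ and a negative domain $D_{e^-}$. Each wall separates $\mathbb{R}^n$, so the graph with the domains as vertices and the walls as edges is a tree.

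Fix $\eta\in(0,1/6]$ so small that $\{|\kappa|\le4\eta\}$ is a disjoint union of collars $Z_e\times[-4\eta,4\eta]$ inside $\Omega$, with $\kappa$ as the second coordinate. Let $W_e(\rho)$ be the part of the $e$-th collar where $|\kappa|\le\rho$. Let $\zeta_e$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $W_e(\eta)$ and supported in $W_e(2\eta)$. The \emph{core} of $D_i$ is $G_i=D_i\cap\{|\kappa|\ge\eta\}$. Fix a closed ball $B_i\subset G_i\cap\Omega$, with centre $x_i$. For a function $u(x,t)$ put
\begin{gather*}
c_i(t)=u(x_i,t),\qquad J_e(t)=c_{e^-}(t)-c_{e^+}(t),\qquad \delta_e(t)=\frac{4\pi}{\max\{J_e(t),4\pi\}},\\
r=\big(\kappa(x)^2+\delta_e(t)^2\big)^{1/2},\qquad \ell=\log(4/r)\ge1\qquad\text{on }W_e(4\eta).
\end{gather*}
Thus $J_e$ is the jump across the wall, and $\delta_e$ is the corresponding width. We write
\[
\HH[v]=-\Delta v+\tfrac12\kappa|\nabla v|^2
\]
and consider, besides \eqref{main}, the single equation
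\begin{equation}\label{hjb}
-\p_tu+\HH[u]=f\ \text{ in }\Omega\times(0,T),\qquad \p_\nu u=0,\qquad |f|\le M.
\end{equation}
Every equilibrium satisfies \eqref{hjb} with $M=\|K\|_\infty$.

\begin{defi}
Let $f=f(x)$ be Lipschitz. An \emph{ergodic triple} $(\CC,\lambda,v)$ consists of a possibly empty set $\CC$ of walls, called \emph{closed}, a locally constant function $\lambda$ on $\Omega_\CC=\Ob\setminus\bigcup_{e\in\CC}Z_e$, and $v\in C^2(\Omega_\CC)$, with the following properties. First,
\begin{equation}\label{erg}
\lambda+\HH[v]=f,\qquad \p_\nu v=0\ \text{ on }\p\Omega.
\end{equation}
Second, near each closed wall,
\begin{equation}\label{sing}
v=\frac4\kappa+O\big(\big|\log|\kappa|\big|\big),\qquad 
\nabla v=-\frac{4\nabla\kappa}{\kappa^2}+O\Big(\frac{|\log|\kappa||}{|\kappa|}\Big).
\end{equation}
Third, the values $\lambda_i=\lambda|_{D_i}$ satisfy $\lambda_{e^-}\ge\lambda_{e^+}$ for every wall.
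\end{defi}

\begin{defi}\label{defsplit}
A \emph{family} is a choice of one equilibrium $(u_T,m_T)$ for each $T\ge2$, with $\kappa,K,\psi,m_0$ fixed.

For any smooth $\kappa$, the family \emph{mixes} if the transition density of \eqref{sde} from time $t$ to time $t+1$ has a positive lower bound independent of $T$ and of $t\in[0,T-2]$.

For admissible $\kappa$, the family \emph{splits} if the following hold, with $\gamma,C>0$ independent of $T$.
\begin{enumerate}
\item[(i)] $J_e(t)\ge\gamma(T-t)-C$ for every wall and $0\le t\le T-1$.
\item[(ii)] For $0\le t\le T-1$,
\[
\PP\big(X\text{ meets }Z\text{ during }[0,t]\big)\le C\Big(\frac1T+\frac1{(T-t)^2}\Big).
\]
\item[(iii)] Every sequence $T\to\infty$ has a subsequence along which $(u_T-u_T(x_i,0),m_T)$ converges locally uniformly on each $D_i\times[0,\infty)$. The limit $(u,m)$ is a weak solution of the first three lines of \eqref{main} on each $D_i$, with the running cost $\sum_j\int_{D_j}K(x,y)m(y,t)\,dy$. It satisfies \eqref{sing} at every wall, locally uniformly in $t$, and
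\[
\int_{D_i}m(x,t)\,dx=a_i:=\int_{D_i}m_0\,dx\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{defi}

In a mixing family $m_T$ is uniformly positive for $1\le t\le T-1$. By Doeblin's argument, an agent then forgets its starting point at an exponential rate independent of $T$.

\subsection{Main results}

In the first two theorems, the positive constants $C,c,\rho_0$ depend only on $\Omega$, $\kappa$, $M$ and the choices fixed above. They do not depend on $T$ or on the terminal cost.

\begin{thm}\label{T1}
Let $\kappa$ be admissible, let $u$ be a classical solution of \eqref{hjb}, and let $0\le t\le T-1$.
\begin{enumerate}
\item[(a)] We have $J_e(t)\ge-C$, and $|u(\cdot,t)-c_i(t)|+|\nabla u(\cdot,t)|\le C$ on $G_i$. Moreover $|c_i(t)-c_i(t')|\le C$ if $t'\in[0,T-1]$ and $|t-t'|\le1$.
\item[(b)] On $W_e(2\eta)$,
\begin{equation}\label{layer}
\big|u-c_{e^+}(t)-\Phi_{\delta_e(t)}(\kappa)\big|\le C\ell,\qquad
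\Big|\nabla u+\frac{4\nabla\kappa}{r^2}\Big|\le\frac{C\ell}{r}.
\end{equation}
\end{enumerate}
\end{thm}

Since $0\le\Phi_\delta(s)\le4/s$ for $s>0$ and $\Phi_\delta(s)+\Phi_\delta(-s)=4\pi/\delta$, it follows that
\begin{equation}\label{rough}
|u-c_i(t)|\le C|\kappa|^{-1},\qquad|\nabla u|\le C\kappa^{-2}\qquad\text{on }D_i\times[0,T-1].
\end{equation}

\begin{thm}\label{T2}
In the setting of Theorem~\ref{T1}, let $T\ge2$ and let $X$ solve \eqref{sde}.
\begin{enumerate}
\item[(a)] For $0\le t\le T-1$,
\[
\PP\big(X\text{ meets }Z_e\text{ during }[0,t]\big)\le C\|m_0\|_\infty\,\delta_e(0)+C\int_0^t\delta_e(t')^3\,dt'.
\]
\item[(b)] An agent who at time $t\le T-2$ is at a point of $W_e(\eta)$ where $r\le\rho_0$ meets $Z_e$ during $[t,t+1]$ with probability at least $c\,\delta_e(t)^3r^{-3}$.
\end{enumerate}
\end{thm}

The next result gives the long-run cost when the running cost does not depend on the population.

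\begin{thm}\label{T3}
Let $\kappa$ be admissible and let $f=f(x)$ be Lipschitz.
\begin{enumerate}
\item[(a)] An ergodic triple exists, and the numbers $\lambda_i$ are the same for all ergodic triples. For every terminal cost $\psi$, the solution $u_T$ of \eqref{hjb} satisfies $u_T(\cdot,0)/T\to\lambda_i$ locally uniformly on $D_i$ as $T\to\infty$.
\item[(b)] For each $i$ there is exactly one constant $\lambda=\Lambda_i(f)$ for which \eqref{erg} has a solution on $D_i$ alone satisfying \eqref{sing} at all walls of $D_i$. If $f<\tilde f$ on $D_i$, with $\tilde f$ Lipschitz, then $\Lambda_i(f)<\Lambda_i(\tilde f)$.
\item[(c)] We have $\lambda_{e^-}>\lambda_{e^+}$ for all walls if and only if $\Lambda_{e^-}(f)>\Lambda_{e^+}(f)$ for all walls. In that case $\lambda_i=\Lambda_i(f)$ for all $i$.
\end{enumerate}
\end{thm}

We can now answer the question of the introduction. Put $\underline f(x)=\min_yK(x,y)$ and $\overline f(x)=\max_yK(x,y)$.

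\begin{thm}\label{T4}
Consider \eqref{main}--\eqref{kernel} with arbitrary inputs $m_0$ and $\psi$.
\begin{enumerate}
\item[(a)] If $\kappa\ge0$ or $\kappa\le0$ on $\Ob$, with any zero set, then every family mixes.
\item[(b)] If $\kappa$ is admissible and
\begin{equation}\label{crit}
\Lambda_{e^-}(\underline f)>\Lambda_{e^+}(\overline f)\qquad\text{for every wall},
\end{equation}
then every family splits. For any smooth $K_0$, the kernel $K_0(x,y)-R\kappa(x)$ satisfies \eqref{crit} when $R$ is large.
\item[(c)] If $\kappa$ is admissible with one wall, $K(x,y)=f(x)$ and $\Lambda_{e^-}(f)<\Lambda_{e^+}(f)$, then every family mixes.
\end{enumerate}
\end{thm}

The kernels in \cite{LZ} satisfy $\int_\Omega K(x,y)\,dy=0$. For them the uniform density with $u=0$ is an equilibrium, so not every family can split. Some families still do, even if the kernel is monotone in the sense of Lasry and Lions. Let $\Omega_+=\Omega\cap\{\kappa>0\}$.

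\begin{thm}\label{T5}
Let $\kappa$ be admissible, $0<a_*<|\Omega_+|/|\Omega|$ and $N>0$. There are a smooth $\theta$ with $\int_\Omega\theta=0$ and constants $R,s>0$ with the following property. For
\[
K(x,y)=R\,\theta(x)\theta(y),\qquad\psi=s\theta,
\]
every $m_0$ with $\int_{\Omega_+}m_0\le a_*$ and $\|m_0\|_\infty\le N$ admits a family that splits.
\end{thm}

Finally, a single total cost locates the walls, without knowledge of $K$ or $m_0$.

\begin{cor}\label{C}
Let $\kappa$ be admissible and $T\ge1$. Let $\chi$ be smooth, with $\p_\nu\chi=0$ and $\sup_{D_{e^-}}\chi>\inf_{D_{e^+}}\chi$ for every wall. (The inequality holds whenever $\chi$ is not constant on $Z_e$.) For $s\ge s_0$ and $0<R\le cs^2$, every equilibrium with $\psi=s\chi$ satisfies
\[
Z\subset\{|\nabla u(\cdot,0)|\ge R\}\subset\{|\kappa|\le CR^{-1/2}\}.
\]
The positive constants $s_0,c,C$ depend only on $\Omega,\kappa,\chi,T$ and a bound for $\|K\|_\infty$.
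\end{cor}

\section{A priori estimates for the forward problem}\label{s3}

We reverse time and consider classical solutions of
\begin{equation}\label{fw}
\p_\tau w+\HH[w]=f,\qquad\p_\nu w=0,\qquad|f|\le M.
\end{equation}
This problem is invariant under $(w,\kappa,f)\mapsto(-w,-\kappa,-f)$. The words ``by symmetry'' refer to this invariance. We use three standard facts.

\smallskip
\noindent(P1) \emph{Comparison.} At a spatial maximum of $w-V$ the gradients agree, and so $\HH[w]\ge\HH[V]$, whatever the sign of $\kappa$. This remains true on $\p\Omega$ if both normal derivatives vanish. Hence classical sub- and supersolutions obey the comparison principle. Barriers may be infinite on part of the parabolic boundary.

\smallskip
\noindent(P2) \emph{Gradient estimate} \cite[Ch.~V]{LSU}. Suppose $|z|\le A$ and $|\p_\tau z-\Delta z|\le A(1+|\nabla z|^2)$ in a parabolic cylinder. Then $|\nabla z|$ is bounded on each smaller cylinder with the same top time, in terms of $A$ and the cylinders. This holds up to a Neumann boundary. It also holds up to the initial time for smooth compatible data, with a bound depending on those data.

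\smallskip
\noindent(P3) \emph{Moser's inequalities} \cite{Mo}, \cite[Ch.~VI]{Li}. A non-negative subsolution of the heat equation is bounded on a smaller cylinder by a constant times its $L^q$ norm, for any $q>0$. The local $L^1$ norm of a non-negative supersolution is bounded by a constant times its local infimum at a later time. The same inequalities, and local H\"older estimates, hold for Fokker--Planck equations with bounded drift. They extend to a no-flux boundary by flattening and reflection.

\smallskip
By (P1) and (P2), problem \eqref{fw} has a unique global classical solution for a H\"older source and smooth compatible data. The usual Schauder fixed point argument then gives an equilibrium of \eqref{main} for each $T$. No sign condition on $\kappa$ enters.

\begin{lem}\label{ball}
Let $B\subset\Omega\cap\{\kappa>0\}$ be a closed ball with centre $x_B$. There is $C_B$, depending only on $B$ and $\kappa$, such that every solution of $\p_\tau w+\HH[w]=f$ on $B$ satisfies
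\[
w(x_B,\tau)\le\max_Bw(\cdot,0)+\int_0^\tau\max_Bf(\cdot,\tau')\,d\tau'+C_B\tau.
\]
In particular, $\lambda+\HH[v]=f(x)$ on $B$ implies $\lambda\le\max_Bf+C_B$. The symmetric lower bounds hold for balls in $\{\kappa<0\}$.
\end{lem}

\begin{proof}
Let $k=\min_B\kappa$. Let $\varphi$ be the first Dirichlet eigenfunction of $B$, with eigenvalue $\mu$ and $\varphi(x_B)=\max\varphi=1$. The function $V=-\frac2k\log\varphi$ is non-negative and tends to $+\infty$ at $\p B$. It satisfies $\HH[V]\ge-\Delta V+\frac k2|\nabla V|^2=-2\mu/k$. The first claim follows from (P1), with $C_B=2\mu/k$. For the second, take $w=v+\lambda\tau$ and let $\tau\to\infty$.
\end{proof}

In the rest of this section $\kappa$ is admissible, $w$ solves \eqref{fw} on $[0,\bar\tau]$ with $1\le\bar\tau\le2$, and $h=1/10$. Constants do not depend on $w(\cdot,0)$.

\begin{lem}\label{H1}
If $D_i$ is positive, $h\le\tau_1$ and $\tau_1+h\le\tau_2\le\bar\tau$, then
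\[
\max_{G_i}w(\cdot,\tau_2)\le w(y,\tau_1)+\frac{C}{\kappa(y)}\qquad\text{for all }y\in D_i.
\]
\end{lem}

\begin{proof}
Suppose that $0<k_0\le\kappa\le k_1$ on a connected, relatively open set $E'\subset\Ob$. On $E'$,
\[
e^{-k_1(w+M\tau)/2}\quad\text{and}\quad e^{-k_0(w-M\tau)/2}
\]
are respectively a subsolution and a supersolution of the heat equation. Apply (P3) to the first with $q=k_0/k_1$, and then to the second. For compact $E\subset E'$ this gives
\begin{equation}\label{loc}
\max_Ew(\cdot,\tau'')\le\min_Ew(\cdot,\tau')+C,
\end{equation}
provided that $\tau''-\tau'$ and the time elapsed before $\tau'$ are bounded below, and $\tau''-\tau'$ is bounded above. The choice $E=G_i$, $E'=D_i\cap\{\kappa>\eta/2\}$ settles the case $y\in G_i$.

Now let $\rho=\kappa(y)<\eta$. The function $\rho\,w(y+\rho x,\tau_1+\rho^2\tau)$ solves an equation of the same form, with coefficient $\kappa/\rho$ and source $\rho^3f$. The new coefficient lies in $[1/2,3/2]$ on a ball of fixed radius. Since $\nabla\kappa\neq0$ on the collars, \eqref{loc} on this ball gives a point $y'\in D_i$ with
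\[
\kappa(y')=(1+c_1)\rho,\qquad w(y',\tau_1+\vartheta\rho^2)\le w(y,\tau_1)+C_\vartheta/\rho.
\]
Here $c_1>0$ is fixed, and $\vartheta>0$ is any small number. Repeat this step until the point lies in $G_i$. Both the errors and the time steps form geometric series. The total error is at most $C/\kappa(y)$, and the total time is at most $h/2$ if $\vartheta$ is small. A last application of \eqref{loc} on $G_i$ completes the proof.
\end{proof}

The next lemma removes the weight $1/\kappa$ and crosses the wall. Let $D_i^*$ be the union of $D_i$ and the collars $W_e(\eta)$ of its walls.

\begin{lem}\label{H2}
Let $2h\le\tau_1$ and $\tau_1+h\le\tau_2\le\bar\tau$. If $D_i$ is positive and $D_j$ is negative, then
\[
\max_{G_i}w(\cdot,\tau_2)\le\min_{D_i^*}w(\cdot,\tau_1)+C,\qquad
\min_{G_j}w(\cdot,\tau_2)\ge\max_{D_j^*}w(\cdot,\tau_1)-C.
\]
\end{lem}

\begin{proof}
By symmetry it suffices to prove the first inequality. Let $a=\max_{G_i}w(\cdot,\tau_2)$, and let $Z_e$ be a wall of $D_i$. On $(-1,1/4]$ define
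\[
p(s)=\tfrac18(1+s)(1-2s),\qquad\Theta(s)=-\int_s^{1/4}\frac{d\sigma}{p(\sigma)}.
\]
Then $0<p\le1$, $\Theta\le0$, $|\Theta|\le C/p$, and $\Theta\to-\infty$ as $s\to-1$. Moreover
\[
-\Theta''+\tfrac12s(\Theta')^2=\frac{p'+s/2}{p^2}=-\frac1{8p^2}.
\]
For $\tau_1-h<\tau\le\tau_1$ put $d=2\eta(\tau-\tau_1+h)/h$. In the cusp $\{-d<\kappa\le d/4\}$ of the $e$-th collar, set
\[
V=a+\frac{\Theta(s)-A}{d},\qquad s=\frac\kappa d.
\]
By Lemma~\ref{H1} we can fix $A>0$ so that $V\le w$ on the side $\kappa=d/4$. On the side $\kappa=-d$, and as $d\to0$, we have $V\to-\infty$. A direct calculation gives
\[
\p_\tau V+\HH[V]=\frac{d'}{d^2}\Big(A-\Theta-\frac sp\Big)-\frac{\Delta\kappa}{d^2p}-\frac{|\nabla\kappa|^2}{8d^3p^2}
\le\frac{C_1}{d^2p}-\frac{c_1}{d^3p^2}.
\]
The right side is non-positive for $d\le c_1/C_1$, and it never exceeds $C_1^2/(4c_1d)$. It is therefore bounded above by a constant $C_2$. By (P1),
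\[
w\ge V-(C_2+M)(\tau-\tau_1+h)
\]
in the cusp. At $\tau=\tau_1$ we have $d=2\eta$, and hence $w(\cdot,\tau_1)\ge a-C$ where $-\eta\le\kappa\le\eta/2$ in the collar. On $D_i\cap\{\kappa\ge\eta/2\}$ the same bound follows from Lemma~\ref{H1}.
\end{proof}

\begin{lem}\label{crude}
There are numbers $b_i$, with $b_{e^+}\le b_{e^-}$ for every wall, such that for $4h\le\tau\le\bar\tau$,
\begin{equation}\label{cr}
|w-b_i|\le C\ \text{ on }G_i,\qquad b_{e^+}-C\le w\le b_{e^-}+C\ \text{ on }W_e(4\eta).
\end{equation}
\end{lem}

\begin{proof}
Put $b_i=\min_{D_i^*}w(\cdot,3h)$ for positive domains and $b_j=\max_{D_j^*}w(\cdot,3h)$ for negative ones. Let $i=e^+$ and $j=e^-$. The sets $D_i^*$ and $D_j^*$ intersect, so $b_i\le b_j$. For the same reason, Lemma~\ref{H2} gives, for $3h\le\tau\le\bar\tau$,
\[
b_i\le\max_{G_i}w(\cdot,3h)\le\min_{D_i^*}w(\cdot,2h)+C\le\max_{D_j^*}w(\cdot,2h)+C\le\min_{G_j}w(\cdot,\tau)+2C.
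\]
The boundary of $D_i^*$ relative to $\Ob$ lies in the cores of the adjacent negative domains. Comparison with $b_i-2C-M\tau$ thus bounds $w-b_i$ from below on $D_i^*\times[3h,\bar\tau]$. Lemma~\ref{H2} with $\tau_1=3h$ bounds $w-b_i$ from above on $G_i\times[4h,\bar\tau]$. These bounds and their symmetric counterparts give \eqref{cr}.
\end{proof}

\section{Analysis of the two equations near a wall}\label{s4}

\subsection{The value function}

\begin{proof}[Proof of Theorem~\ref{T1}]
We may assume $t'\le t$. Apply Lemma~\ref{crude} to $w(x,\tau)=u(x,t+1-\tau)$, with $\bar\tau=1+t-t'$. Both $c_i(t)$ and $c_i(t')$ are within $C$ of $b_i$. This proves (a), except for the gradient bound. It also shows that \eqref{cr} holds with $c_i(t)$ in place of $b_i$. Fix a wall and write $c_\pm=c_{e^\pm}(t)$ and $\delta=\delta_e(t)$. Then
\begin{equation}\label{jump}
0\le4\pi/\delta-(c_--c_+)\le C.
\end{equation}

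\noindent{\bf Step I.} We prove the first estimate in \eqref{layer}. Choose a smooth non-increasing function $\xi(\tau)$ with $\xi(4h)=2\eta$ and $\xi=0$ for $\tau\ge5h$. On $W_e(4\eta)\times[4h,\bar\tau]$ put
\[
s=\kappa-\xi(\tau),\qquad\varrho=(s^2+\delta^2)^{1/2},\qquad g(s)=\Phi_\delta(s)+L\log(4/\varrho),
\]
and $V=c_++g(s)+A(1+\tau)$. The constants $L,A>0$ are chosen below. We have $g\ge0$, $g'=-(4+Ls)/\varrho^2$, and
\[
-g''+\tfrac12s(g')^2=\frac L{\varrho^2}+\frac{Ls^2(4+Ls)}{2\varrho^4}\ge\frac L{\varrho^2}-\frac{L^2}{2\varrho}.
\]
Since $\kappa\ge s$, it follows that
\begin{align*}
\p_\tau V+\HH[V]&\ge A-(\xi'+\Delta\kappa)g'+|\nabla\kappa|^2\big(-g''+\tfrac12s(g')^2\big)\\
&\ge A+\frac{c_1L-C_1}{\varrho^2}-\frac{C_1(L+L^2)}{\varrho},
\end{align*}
with $c_1,C_1>0$ independent of $L$ and $\delta$. Fix $L$ with $c_1L\ge C_1+1$. The last expression is then at least $M$ for large $A$, uniformly in $\delta$.

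We check the parabolic boundary. Where $\kappa\ge\eta$, \eqref{cr} gives $w\le c_++C\le V$ for large $A$. At its other points $s\le-\eta$. There \eqref{jump} gives
\[
c_++\Phi_\delta(s)\ge c_++4\pi/\delta-4/\eta\ge c_--4/\eta,
\]
and so $w\le c_-+C\le V$ for large $A$. By (P1),
\[
w\le c_++\Phi_\delta(\kappa)+C\ell\qquad\text{on }W_e(4\eta)\times[5h,\bar\tau].
\]
By symmetry, $w\ge c_--\Phi_\delta(-\kappa)-C\ell$ on the same set. By \eqref{jump}, the function $z=w-c_+-\Phi_\delta(\kappa)$ therefore satisfies $|z|\le C\ell$ there.

\medskip
\noindent{\bf Step II.} We estimate the gradient. By \eqref{profile} we have $\HH[\Phi_\delta(\kappa)]=4\Delta\kappa/r^2$, so
\[
\p_\tau z-\Delta z-\frac{4\kappa}{r^2}\nabla\kappa\cdot\nabla z+\frac12\kappa|\nabla z|^2=f-\frac{4\Delta\kappa}{r^2}.
\]
Let $y\in W_e(2\eta)$, and let $r_0,\ell_0$ be the values of $r,\ell$ at $y$. Consider
\[
\tilde z(x,\tau)=\ell_0^{-1}z(y+r_0x,1+r_0^2\tau)
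\]
on a backward cylinder of small fixed size. On this cylinder $r$ is comparable to $r_0$, and $\tilde z$ is bounded. The drift coefficient becomes $4r_0\kappa\nabla\kappa/r^2$, the quadratic coefficient becomes $\frac12\kappa\ell_0$, and the source is multiplied by $r_0^2/\ell_0$. All three resulting terms are bounded. Hence (P2) gives $|\nabla z(y,1)|\le C\ell_0/r_0$, which is the second estimate in \eqref{layer}.

This also bounds $\nabla u$ where $\eta\le|\kappa|\le2\eta$. On the rest of the cores, apply (P2) to $w-c_i(t)$.
\end{proof}

\subsection{The population}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $\LL=\Delta-\kappa\nabla u\cdot\nabla$ be the generator of $X$. Let $I=[t_1,t_2]\subset[0,T-1]$ have length between $1$ and $2$. Freeze $\delta=\delta_e(t_0)$ at some $t_0\in I$, and define $r$ and $\ell$ with this value. By Theorem~\ref{T1}(a), $|1/\delta_e(t)-1/\delta|\le C$ on $I$. Hence $\delta_e(t)$ is comparable to $\delta$, and $|\delta_e(t)^2-\delta^2|\le C\delta^3$. Freezing thus changes $r^{-2}$ by $O(1/r)$, and the gradient estimate in \eqref{layer} remains valid on $I$. For a function $g(\kappa)$ on $W_e(2\eta)$ we obtain
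\begin{equation}\label{gen}
\LL g=|\nabla\kappa|^2\Big(g''+\frac{4\kappa}{r^2}g'\Big)+O(\ell)\,|g'|.
\end{equation}

\noindent{\bf Step I.} We construct Lyapunov functions. For $g=r^{-q}$ with $2\le q\le3$,
\[
g''+\frac{4\kappa}{r^2}g'=-qr^{-q-2}+q(q-2)\kappa^2r^{-q-4}\le-q(3-q)r^{-q-2}.
\]
Put $\phi_q=\zeta_er^{-q}$. The terms in $\LL\phi_q$ that contain derivatives of $\zeta_e$ are bounded, and $\ell\le Cr^{-1/2}$. Therefore
\begin{equation}\label{lyap}
\LL\phi_2\le C,\qquad\LL\phi_{5/2}\le C-c\,\phi_{9/2},\qquad\LL\phi_3\le C+C\phi_{9/2}.
\end{equation}

Let $X_{t_1}$ have any law, and put $Y(t)=\EE\phi_{5/2}(X_t)$. Since $\phi_{5/2}^{9/5}\le\phi_{9/2}$, It\^o's formula and Jensen's inequality give $Y'\le C-cY^{9/5}$. Consequently
\begin{equation}\label{Y}
Y(t)\le C\big(1+(t-t_1)^{-5/4}\big),\qquad t_1<t\le t_2.
\end{equation}
Integrating the second inequality in \eqref{lyap} now yields $\int_{t_1+1/2}^{t_2}\EE\phi_{9/2}(X_t)\,dt\le C$. As $\phi_3\le C\phi_{9/2}$, there is $t_*\in[t_1+\frac12,t_1+1]$ with $\EE\phi_3(X_{t_*})\le C$. The third inequality in \eqref{lyap} then gives
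\begin{equation}\label{stop}
\EE\phi_3(X_\sigma)\le C\qquad\text{for every stopping time }\sigma\text{ with }t_*\le\sigma\le t_2.
\end{equation}

\noindent{\bf Step II.} We prove (a). On $Z_e$ we have $\phi_q=\delta^{-q}$. In \eqref{stop}, stop at the first visit to $Z_e$ after $t_*$, or at $t_2$ if there is none. This gives
\[
\PP\big(X\text{ meets }Z_e\text{ during }[t_1+1,t_2]\big)\le C\delta^3\le C\int_{t_1}^{t_1+1}\delta_e(t')^3\,dt'.
\]
Summing over $t_1=0,1,\dots$ accounts for the interval $[1,t]$. On $I=[0,1]$ we take $t_0=0$ and use $\phi_2$ instead:
\[
\delta^{-2}\,\PP\big(X\text{ meets }Z_e\text{ during }[0,1]\big)\le\int_\Omega\phi_2m_0\,dx+C\le\frac{C\|m_0\|_\infty}{\delta}.
\]
The last step uses the coarea formula and $\|m_0\|_\infty\ge1/|\Omega|$.

\medskip
\noindent{\bf Step III.} We prove (b). Take $I=[t,t+1]$ and $t_0=t$, and let
\[
S(\kappa)=\int_{|\kappa|}^\infty\frac{ds}{(s^2+\delta^2)^2}.
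\]
This function is comparable to $r^{-3}$. By \eqref{gen}, $\LL S=O(\ell r^{-4})$ on either side of $Z_e$. Together with \eqref{lyap}, this shows that $U=\zeta_eS-\phi_{5/2}$ satisfies $\LL U\ge-C$ away from $Z_e$. Let $\sigma$ be the hitting time of $Z_e$ for the agent started at $(x,t)$. By It\^o's formula and \eqref{stop},
\[
U(x)-C\le\EE U(X_{\sigma\wedge(t+1)})\le C\delta^{-3}\,\PP(\sigma\le t+1)+C.
\]
Since $U(x)\ge cr^{-3}-r^{-5/2}$, the claim follows when $\rho_0$ is small.
\end{proof}

\section{Proofs of Theorems \ref{T3}, \ref{T4} and \ref{T5}}\label{s5}

\subsection{The main proofs}

We need two auxiliary lemmas. The first takes the place of convexity in comparisons between singular solutions.

\begin{lem}\label{pert}
Let $v\in C^2(\Omega_\CC)$ satisfy \eqref{sing} at the walls in $\CC$, and let $\phi=\sum_{e\in\CC}\zeta_e|\kappa|^{-1/2}$. There are $c,C>0$ such that
\[
\HH[v+\varepsilon\phi]\ge\HH[v]+\varepsilon(c\phi^5-C)\qquad\text{for }0<\varepsilon\le1.
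\]
The same holds for $v$ defined on a single $D_i$, with $\CC$ the set of its walls.
\end{lem}

\begin{proof}
The difference $\HH[v+\varepsilon\phi]-\HH[v]$, divided by $\varepsilon$, equals
\[
-\Delta\phi+\kappa\nabla v\cdot\nabla\phi+\tfrac\varepsilon2\kappa|\nabla\phi|^2.
\]
This is bounded away from the walls in $\CC$. Near such a wall, on either side, \eqref{sing} shows that it equals $\frac54|\nabla\kappa|^2|\kappa|^{-5/2}+O(\kappa^{-2})$.
\end{proof}

\begin{lem}\label{limit}
For admissible $\kappa$, property {\rm(i)} of Definition~\ref{defsplit} implies {\rm(ii)} and {\rm(iii)}.
\end{lem}

\begin{proof}
Property (i) gives $\delta_e(t)\le C/(T-t)$, so (ii) follows from Theorem~\ref{T2}(a).

By Theorem~\ref{T1}(a) and \eqref{rough}, $u_T-u_T(x_i,0)$ and $\nabla u_T$ are bounded on compact subsets of $D_i\times[0,\infty)$. Linear parabolic estimates make both equicontinuous there. The densities $m_T$ have mass one, fixed smooth initial data and locally bounded drift. They are therefore locally bounded and equicontinuous as well. Choose a subsequence along which all these functions converge locally uniformly.

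For fixed $t>0$ and $\rho\le\eta$, \eqref{Y} gives
\[
\int_{W_e(\rho)}m_T(x,t)\,dx\le C(1+t^{-5/4})\,(\rho+\delta_e(t))^{5/2},
\]
and $\delta_e(t)\to0$ as $T\to\infty$. No mass accumulates on the walls, so $m_T(\cdot,t)\to m(\cdot,t)$ in $L^1(\Omega)$. The running costs then converge pointwise and boundedly, and we can pass to the limit in both equations. The mass identity follows from (ii). Finally, as $\delta\to0$,
\begin{equation}\label{philim}
\Phi_\delta(s)\to4/s\quad(s>0),\qquad\Phi_\delta(s)-4\pi/\delta\to4/s\quad(s<0).
\end{equation}
Thus \eqref{layer} becomes \eqref{sing} in the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $M=\|f\|_\infty$. The proof has three steps.

\medskip
\noindent{\bf Step I.} We construct an ergodic triple. The problem
\[
\varepsilon v_\varepsilon+\HH[v_\varepsilon]=f,\qquad\p_\nu v_\varepsilon=0,
\]
has the constant sub- and supersolutions $\mp M/\varepsilon$, and it grows quadratically in the gradient. By \cite{AC} it has a solution between these constants, which is classical by elliptic regularity. This is a stationary solution of \eqref{hjb} with a source bounded by $2M$. Theorem~\ref{T1} therefore applies uniformly in $\varepsilon$.

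Choose a sequence $\varepsilon\to0$ along which $\varepsilon v_\varepsilon(x_i)\to\lambda_i$, and along which each jump $J_e$ either stays bounded or tends to $+\infty$. Let $\CC$ consist of the walls of the second kind. On each component of $\Omega_\CC$, subtract from $v_\varepsilon$ its value at one of the points $x_i$ in that component. The resulting functions and their gradients are locally bounded. By elliptic estimates, a subsequence converges in $C^2_{\rm loc}(\Omega_\CC)$ to a solution $v$ of \eqref{erg}. Property \eqref{sing} follows from \eqref{layer} and \eqref{philim}. The bound $J_e\ge-C$ gives $\lambda_{e^-}\ge\lambda_{e^+}$.

\medskip
\noindent{\bf Step II.} Let $(\CC,\lambda,v)$ be any ergodic triple. Let $w$ solve \eqref{fw} with $w(\cdot,0)=\psi$, so that $u_T(\cdot,0)=w(\cdot,T)$. We show that $w(x_i,\tau)/\tau\to\lambda_i$. In view of \eqref{rough}, this completes the proof of (a).

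Fix $\varepsilon\in(0,1]$. Since the nodal graph is a tree, for any $R>0$ there is a locally constant function $k$ on $\Omega_\CC$ with $k_{e^-}-k_{e^+}=R$ at every closed wall. For $0<\rho<\eta$ put
\[
\Psi=w-v-\varepsilon\phi-\lambda\tau-k\qquad\text{on }E_\rho=\Ob\setminus\bigcup_{e\in\CC}\operatorname{int}W_e(\rho).
\]
We claim that, for suitable $\rho$ and $R$ and all $\tau\ge1$, the maximum of $\Psi(\cdot,\tau)$ is not attained on $\p W_e(\rho)$ for any $e\in\CC$. Let $x\in\p W_e(\rho)$.

Suppose that $\kappa(x)=\rho$. By \eqref{layer}, \eqref{sing} and $\Phi_\delta(\rho)\le4/\rho$,
\begin{equation}\label{edge}
\Psi(x,\tau)-\Psi(x_{e^+},\tau)\le C\log(4/\rho)-\varepsilon\rho^{-1/2},
\end{equation}
with $C$ independent of $\rho$, $R$ and $\tau$.

Suppose next that $\kappa(x)=-\rho$. There is $J_*(\rho)\ge4\pi$ such that $J_e\ge J_*(\rho)$ implies $\Phi_{\delta_e}(\rho)\ge4/\rho-1$. At times when $J_e\ge J_*(\rho)$, \eqref{layer} gives
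\[
w(x,\tau)\le w(x_{e^-},\tau)-4/\rho+C\log(4/\rho).
\]
Then \eqref{edge} holds with $x_{e^-}$ in place of $x_{e^+}$. We fix $\rho$ so that the right side of \eqref{edge} is negative in both cases. At times when $J_e<J_*(\rho)$, \eqref{layer} bounds $w(x,\tau)-w(x_{e^+},\tau)$ by a constant depending on $\rho$. Hence
\[
\Psi(x,\tau)-\Psi(x_{e^+},\tau)\le C(\rho)-R-(\lambda_{e^-}-\lambda_{e^+})\tau,
\]
which is negative once $R>C(\rho)$. The claim follows.

At any maximum point, (P1) and Lemma~\ref{pert} now give
\[
\p_\tau\Psi=f-\lambda-\HH[w]\le f-\lambda-\HH[v+\varepsilon\phi]\le C\varepsilon,
\]
with $C$ independent of $\varepsilon$. Thus $\max_{E_\rho}\Psi(\cdot,\tau)\le\max_{E_\rho}\Psi(\cdot,1)+C\varepsilon\tau$. Letting $\tau\to\infty$ and then $\varepsilon\to0$, we obtain $\limsup w(x_i,\tau)/\tau\le\lambda_i$. The matching lower bound follows by symmetry.

\medskip
\noindent{\bf Step III.} We prove (b) and (c). Let $\chi$ be smooth, equal to $0$ on $\{\kappa\ge0\}$, and equal to $1$ on the balls $B_j$ of the negative domains. Take an ergodic triple for $f+R\chi$. By Lemma~\ref{ball}, $\lambda_{e^+}\le M+C$ and $\lambda_{e^-}\ge R-M-C$, with $C$ independent of $R$. For large $R$ every wall is therefore closed. Restriction to a positive $D_i$ proves existence in (b) for that domain. Negative domains follow by symmetry.

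Let $(\Lambda,v)$ and $(\tilde\Lambda,\tilde v)$ be solutions on $D_i$ for $f$ and $\tilde f$. By \eqref{sing}, $v-\tilde v-\varepsilon\phi$ tends to $-\infty$ at the walls, so it has a maximum in $D_i$. By (P1) and Lemma~\ref{pert},
\[
\Lambda-\tilde\Lambda\le\sup_{D_i}\big(f-\tilde f+\varepsilon(C-c\phi^5)\big).
\]
If $f=\tilde f$, we let $\varepsilon\to0$ and exchange the two solutions to get uniqueness. Suppose that $f<\tilde f$ on $D_i$. The expression in the supremum is at most $-C\varepsilon$ where $c\phi^5\ge2C$. On the compact set where $c\phi^5\le2C$, it is negative for small $\varepsilon$. Hence $\Lambda<\tilde\Lambda$.

If $\Lambda_{e^-}(f)>\Lambda_{e^+}(f)$ for all walls, the solutions on the separate domains form an ergodic triple. Then $\lambda_i=\Lambda_i(f)$ by (a). Conversely, if $\lambda_{e^-}>\lambda_{e^+}$ for all walls, then all walls are closed, and $\lambda_i=\Lambda_i(f)$ by (b). This proves (c).
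\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Put $w(x,\tau)=u_T(x,T-\tau)$ and $M=\|K\|_\infty$. Let $\overline w(\tau)$ and $\underline w(\tau)$ be the maximum and minimum of $w(\cdot,\tau)$, and let $\omega=\overline w-\underline w$. By (P1), $\overline w-M\tau$ is non-increasing and $\underline w+M\tau$ is non-decreasing.

If $\omega$ is bounded independently of $T$ and $\tau$, then (P2) bounds the drift uniformly for $t\le T-1$. The Harnack inequality contained in (P3), applied to transition densities, then shows that the family mixes. For (a) and (c) it therefore suffices to bound $\omega$.

\medskip
\noindent{\bf Step I.} We prove (a). By symmetry, assume $\kappa\ge0$. Consider a time interval of length two, translated to $[0,2]$. If $\underline w(2)\ge\underline w(0)+2M+1$, then $\omega(2)\le\omega(0)-1$.

Otherwise, let $k=1+\max\kappa$. The function $e^{-k(w+M\tau)}$ is a subsolution of the Neumann heat equation. The upper bound for the heat kernel at time one gives
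\[
\int_\Omega e^{-k(w(x,1)-\underline w(0))}\,dx\ge c.
\]
The integrand is at most $e^{kM}$. Hence $w(\cdot,1)\le\underline w(0)+C$ on a set of measure at least $c'$. Since $\kappa\ge0$, the non-negative function $\overline w(0)+M\tau-w$ is a supersolution of the heat equation. The lower bound for the heat kernel gives
\[
\overline w(0)+2M-\overline w(2)\ge\vartheta(\omega(0)-C)
\]
for a fixed $\vartheta\in(0,1)$. Thus $\omega(2)\le(1-\vartheta)\omega(0)+C$.

In both cases $\omega(2)\le\max\{\omega(0),C/\vartheta\}$. Iterating this inequality bounds $\omega$.

\medskip
\noindent{\bf Step II.} We prove (b). Let $D_i$ be positive, and let $v_i$ be the solution in Theorem~\ref{T3}(b) for the Lipschitz function $\overline f$. It tends to $+\infty$ at the walls, and $F(x,m_T)\le\overline f(x)$. By (P1),
\[
w\le v_i-\min v_i+\max\psi+\Lambda_i(\overline f)\,\tau\qquad\text{on }D_i.
\]
The symmetric lower bound, with $\underline f$, holds on negative domains. Therefore
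\[
J_e(t)\ge\big(\Lambda_{e^-}(\underline f)-\Lambda_{e^+}(\overline f)\big)(T-t)-C,
\]
and Lemma~\ref{limit} applies. For $K=K_0-R\kappa(x)$, Lemma~\ref{ball} on the balls $B_i$ gives $\Lambda_{e^+}(\overline f)\le C-R\eta$ and $\Lambda_{e^-}(\underline f)\ge R\eta-C$. So \eqref{crit} holds for large $R$.

\medskip
\noindent{\bf Step III.} We prove (c). Take an ergodic triple. If the wall were closed, we would have $\Lambda_{e^-}(f)=\lambda_{e^-}\ge\lambda_{e^+}=\Lambda_{e^+}(f)$, contrary to the hypothesis. So $\lambda$ is constant and $v\in C^2(\Ob)$. By (P1), $|w-v-\lambda\tau|\le\|\psi-v\|_\infty$, which bounds $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T5}]
Let $\chi$ be a smooth non-decreasing function on $\mathbb{R}$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\rho\le\eta$ put
\[
\theta=1-A\chi(\kappa/\rho),\qquad A=|\Omega|\Big/\int_\Omega\chi(\kappa/\rho)\,dx>1.
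\]
Then $\int_\Omega\theta=0$ and $\p_\nu\theta=0$. As $\rho\to0$ we have $A\to|\Omega|/|\Omega_+|$. We can thus fix $\rho$ so that $2y_0:=1-Aa_*>0$. Let $C_0=\max_iC_{B_i}$, and fix $R$ with $Ry_0\ge2C_0+1$.

Let $T\ge2$. Consider a Lipschitz function $y$ with
\begin{equation}\label{ycl}
|y|\le\|\theta\|_\infty\ \text{ on }[0,T],\qquad y\ge y_0\ \text{ on }[0,T-1].
\end{equation}
Solve \eqref{hjb} with source $Ry(t)\theta(x)$ and terminal cost $s\theta$. Then solve the second equation of \eqref{main}, and put $\tilde y(t)=\int_\Omega\theta\,m(x,t)\,dx$. A fixed point of $y\mapsto\tilde y$ is an equilibrium. The source is bounded by $M=R\|\theta\|_\infty^2$, which does not depend on $s$.

The function $\theta$ equals $1$ on the negative balls $B_i$ and $1-A$ on the positive ones. For large $s$ and $t\le T-1$, Lemma~\ref{ball} gives
\begin{equation}\label{seed}
J_e(t)\ge A\Big(s+R\int_t^Ty\,dt'\Big)-2C_0(T-t)\ge\frac s2+T-t.
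\end{equation}
By Theorem~\ref{T2}(a), the probability of meeting $Z$ before time $T-1$ is at most $C(N/s+1/s^2)$. Here $C$ is independent of $s$, $T$ and $y$. Fix $s$ so large that this is at most $y_0/A$. Then, for $t\le T-1$,
\[
\tilde y(t)\ge1-A\int_{\Omega_+}m(x,t)\,dx\ge1-Aa_*-y_0=y_0.
\]
So $\tilde y$ again satisfies \eqref{ycl}.

By (P2), $|\tilde y'|\le\|\LL\theta\|_\infty\le L$, where $L$ may depend on $T$ and $s$ but not on $y$. The $L$-Lipschitz functions satisfying \eqref{ycl} form a non-empty compact convex subset of $C[0,T]$. The map $y\mapsto\tilde y$ preserves this set. It is continuous, by parabolic estimates and uniqueness for the two equations. Schauder's theorem gives a fixed point for each $T\ge2$. By \eqref{seed} and Lemma~\ref{limit}, the resulting family splits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C}]
For each wall choose closed balls $B^\pm\subset D_{e^\pm}\cap\Omega$ with $\min_{B^-}\chi>\max_{B^+}\chi$. Lemma~\ref{ball} and \eqref{rough} give $J_e(0)\ge cs-C$. Hence $\delta_e(0)\le C/s$ for large $s$. On $Z_e$ we have $r=\delta_e(0)$, so \eqref{layer} gives $|\nabla u(\cdot,0)|\ge cs^2$ there. This is the first inclusion. The second follows from \eqref{rough}.
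\end{proof}

\subsection{Comparison and discussion of the two regimes}

The threshold between mixing and splitting can be computed in the simplest case. Let
\[
\Omega=(-1,1),\qquad\kappa(x)=x,\qquad F(x,m)=-Rx.
\]
For $R=2\pi^2$, a function with $v'(x)=-2\pi\cot(\pi x^2/2)$ satisfies
\[
-v''+\tfrac12x(v')^2=-2\pi^2x,\qquad v'(\pm1)=0,\qquad v'=-4/x^2+O(x^2).
\]
Both constants $\Lambda_i$ therefore vanish at this value of $R$. By Theorem~\ref{T3}(b), the constant of $(0,1]$ decreases strictly with $R$, and that of $[-1,0)$ increases strictly. Theorem~\ref{T4} shows that, for all inputs,
\[
\text{the population mixes if }R<2\pi^2,\qquad\text{and splits if }R>2\pi^2.
\]

A closed wall differs from a classical state constraint. For a quadratic Hamiltonian with a positive constant coefficient, the constrained value function blows up logarithmically \cite{LL89}. Here it blows up like $4/\kappa$, with opposite signs on the two sides, and the drift is $4\nabla\kappa/\kappa$ to leading order. Heuristically, the distance to the wall behaves like a five-dimensional Bessel process. This is the source of the exponent $3$ in Theorem~\ref{T2}. When the jump grows linearly in $T-t$, the rate $J^{-3}$ is integrable, and so the masses survive an arbitrarily long game.

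Our results leave several cases open. We do not decide whether the population splits when equality holds in \eqref{crit}, and we do not prove that the limit in Definition~\ref{defsplit}(iii) is unique. Theorem~\ref{T5} requires a large terminal cost, although one that is independent of $T$. Finally, the estimates for the population assume regular walls that avoid $\p\Omega$. The loss of a common long-run cost needs no such assumption. For any smooth $\kappa$ that changes sign, Lemma~\ref{ball} with $F=-R\kappa$ and $R$ large shows that the oscillation of the total cost grows linearly in $T$. For $\kappa$ of one sign it stays bounded, by Step~I in the proof of Theorem~\ref{T4}.

\end{document}
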